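\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sN}{{\mathcal N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\that}{\hat{\theta}}

\begin{document}

\title{Asymptotically Optimal Finite-Horizon Search with Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor must locate the change point of a step function on the unit interval from $N$ measurements, paying for its estimation error and, at a rate $\lambda\in(0,2)$, for the distance it travels. Kearns, Jedynak, and Lipor found the optimal policy for noiseless measurements and left the noisy case open. We give an explicit policy for arbitrary memoryless noise, together with a lower bound that applies to every adaptive policy. When binary measurements are flipped with probability $p<1/2$, the optimal cost is
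$\lambda/2+\lambda/((1-2p)^2N)+O(N^{-2}\log^4N)$ for every $\lambda\in(0,2)$. For general noise and $\lambda\le 1+1/\sqrt2$, the same expansion holds with $(1-2p)^{-2}$ replaced by a constant $K$ that we obtain in closed form. For the remaining values of $\lambda$, we determine the coefficient of $1/N$ to within 7\%. The policy does not depend on $\lambda$ and does not maintain a posterior distribution.
\end{abstract}

\begin{IEEEkeywords}
Adaptive sampling, change point estimation, level set estimation, noisy binary search, sequential tests, travel cost.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

An autonomous vehicle that maps the edge of a smoke plume or a hypoxic zone spends its resources both on measuring and on moving. Along a single transect, this \emph{level set estimation} problem amounts to locating the change point of a step function. Bisection needs few measurements for this task, but it overshoots the change point by a wide margin. A slow sweep wastes little travel, but it needs many measurements.

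Kearns, Jedynak, and Lipor \cite{kearns2023} formalized this tradeoff by fixing the number of measurements $N$ and minimizing the estimation error plus $\lambda$ times the distance traveled. Their main result \cite[Thms.~1 and~2]{kearns2023} is an optimal policy for noiseless measurements, called finite horizon search (FHS). Under noise, they apply the noiseless step fractions to the posterior distribution and give a convergence result for the estimate. They note that this method is suboptimal, and they regard the optimal noisy policy as intractable. The earlier work \cite{lipor2017} likewise reports that even bounding the expected distance under noise is difficult.

In this paper, we solve the noisy problem asymptotically. We propose \emph{finite horizon ladder search} (FHLS) and bound its error and distance (Thm.~\ref{thm:upper}). We then prove a lower bound for all policies (Thm.~\ref{thm:lower}). Together these show that the optimal cost is
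\begin{equation}
    \label{eq:main}
    J_N^*=\frac{\lambda}{2}+\frac{\lambda K}{N}+O\!\left(\frac{\log^4N}{N^2}\right),
\end{equation}
where $K$ depends only on the noise and is given by an explicit series (Thm.~\ref{thm:closedForm}). Without noise $K=1$, so to this order the effect of noise is to divide the measurement budget by $K$.

We prove \eqref{eq:main} for all $\lambda\in(0,2)$ under the bit-flip noise used in \cite{lipor2017} and in the one-dimensional experiments of \cite{kearns2023}. For every other memoryless noise model, including additive Gaussian noise, we prove it for $\lambda\le1+1/\sqrt2\approx1.707$. For larger $\lambda$ under those models, our bounds on the $1/N$ term differ by less than 7\%.

\section{Problem Formulation \& Related Work}
\label{sec:problem}

Let $\theta\sim\text{Unif}([0,1])$, and let $P\neq Q$ be known distributions with densities $f_P,f_Q$ with respect to a common measure. The sensor starts at $X_0=0$. For $n=1,\dots,N$, it chooses a location $X_n\in[0,1]$ and observes $Y_n$. Given $\theta$ and the past, $Y_n$ has law $P$ if $X_n<\theta$ and law $Q$ if $X_n\ge\theta$. The sensor then reports an estimate $\that$. A \emph{policy} is any measurable, possibly randomized, rule for choosing the locations and the estimate from past observations. \emph{Bit-flip noise} is the case $P=\text{Ber}(1-p)$, $Q=\text{Ber}(p)$ with $0\le p<1/2$.

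With $D_N=\sum_{n=1}^N\abs{X_n-X_{n-1}}$ and $\lambda\in(0,2)$, the cost of a policy is
\begin{equation}
    \label{eq:cost}
    J=\bE\big[\,4\abs{\that-\theta}+\lambda D_N\big],
\end{equation}
and $J_N^*$ denotes the infimum of $J$ over all policies. This is the cost used for noisy measurements in \cite[Sec.~IV-A]{kearns2023}. Without noise the posterior is uniform on an interval, and four times the expected error of its midpoint is the length of that interval. Hence \eqref{eq:cost} also extends the objective of \cite[Thms.~1 and~2]{kearns2023}.

We write $\bP_\theta,\bE_\theta$ when the change point is fixed. We write $\bP_\infty,\bE_\infty$ for the \emph{reference law}, under which $Y_1,Y_2,\dots$ are i.i.d.\ with law $P$ wherever they are taken. Let $\sF_k=\sigma(Y_1,\dots,Y_k)$. Throughout, $N$ is sufficiently large, and implied constants depend only on $P$, $Q$, and $\lambda$.

\subsection{Related Work}
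\label{sec:related}

When travel is free, noisy search is handled by probabilistic bisection \cite{horstein1963,burnashev1974,waeber2013}. Noiseless search with travel costs has been studied in operations research \cite{hassin1992} and in signal processing \cite{lipor2017,kearns2023}, and a dynamic programming treatment appears in \cite{wang2019}. The quantile search of \cite{lipor2017} has a noisy version with a geometric error bound but no distance guarantee. Switching costs have also been considered in active testing among finitely many hypotheses, where they do not affect the leading asymptotics \cite{vaidhiyan2015}. We know of no earlier result that determines the order of $J_N^*-\lambda/2$ under noise.

The closest ideas come from change detection with dynamic sampling. Assaf \cite{assaf1988} and Srivastava and Wu \cite{srivastava1994} optimize the rate at which a Brownian motion is sampled. Assaf and Ritov \cite{assafritov1988,assafritov1989} run a sequence of sequential probability ratio tests. For a change in a normal mean, \cite{assaf1993,yakir1996} show that a bounded delay is compatible with a bounded false alarm probability, and they study optimal procedures. If position is read as time, our forward sweep is a sequence of tests of this kind, and that idea is due to these authors. The present problem differs in that the noise is arbitrary, the budget is a hard constraint, and a policy may reverse direction or accept estimation error in place of travel.

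Our lower bound also borrows several classical tools. We bound the error by pairwise tests, as in the Ziv--Zakai method \cite{ziv1969,chazan1975}. We express an integrated delay through a Shiryaev--Roberts statistic, as in \cite{pollak2009}, and normalize that statistic by Page's CUSUM statistic \cite{page1954}. Lemma~\ref{lem:overshoot} is a multiplicative analog of Lorden's overshoot inequality \cite{lorden1970}.

\section{Finite Horizon Ladder Search}
\label{sec:algorithm}

This section first defines the policy and bounds its cost. It then proves the lower bound and evaluates the constant $K$.

\subsection{Search Procedure}
\label{sec:procedure}

Let $\Lambda=f_Q/f_P$, and write $L_{j,k}=\prod_{i=j+1}^k\Lambda(Y_i)$ and $L_k=L_{0,k}$. Under the reference law, $\bE_\infty L_1\le1$ and $\beta:=\bE_\infty\sqrt{L_1}=\int\sqrt{f_Pf_Q}<1$. The first descending \emph{ladder epoch} and \emph{ladder height} are
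\begin{equation*}
    \tau=\min\{k\ge1:L_k<1\},\qquad H=L_\tau\in[0,1).
\end{equation*}
Put $\mu=\bE_\infty\tau$, $h_1=\bE_\infty H$, and $h_2=\bE_\infty H^2$. Then
\begin{equation}
    \label{eq:tails}
    \bP_\infty(\tau>k)\le\beta^k,\qquad h_1\le\beta.
\end{equation}
The first bound is Markov's inequality for $\sqrt{L_k}$. The second follows from $H\le\sqrt H$ and optional stopping for the supermartingale $(\sqrt{L_k})_{k\ge1}$. Define
\begin{equation}
    \label{eq:constants}
    c=\frac{\mu}{1-h_1},\qquad \rho=\frac{1-h_2}{1-h_1}\in[1,2],\qquad K=\rho c=\frac{\mu(1-h_2)}{(1-h_1)^2},
\end{equation}
and let $W=\lceil5\log N/(1-\beta)\rceil$, so that $\beta^W\le N^{-5}$. We take $N$ large enough that $W\ge\max(2,c)$ and $N\ge4W^2$.

A \emph{forward test} takes at most $W$ measurements at one location. It stops and \emph{passes} as soon as the product of the ratios $\Lambda$ observed in the test is below one, and this product is its \emph{height}. Otherwise it \emph{fails}, and we define its height to be one. By \eqref{eq:tails}, a forward test at $x<\theta$ fails with probability at most $\beta^W$. At $x\ge\theta$, a change of measure gives
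\begin{equation}
    \label{eq:wrongSide}
    \bP_\theta(\text{pass})=\bE_\infty[H;\tau\le W]\le h_1,\qquad
    \bE_\theta[1-\text{height}]=\bE_\infty[H(1-H);\tau\le W]\le h_1-h_2.
\end{equation}
A \emph{backward test} is the same with $P$ and $Q$ exchanged. By symmetry, it fails with probability at most $\beta^W$ at $x\ge\theta$, and it passes with probability at most $\beta$ at $x<\theta$.

FHLS is given in Alg.~\ref{alg:fhls}. Like FHS, it advances by a fraction of the remaining interval, on a scale that grows as the budget is spent. It moves only after a passed test, and it moves farther when the evidence is stronger. After a failed test it retraces its recent path in much smaller steps.

\begin{algorithm}[t]
    \caption{Finite Horizon Ladder Search}
    \label{alg:fhls}
    \begin{algorithmic}[1]
        \STATE \textbf{Input:} budget $N$, distributions $P,Q$
        \STATE \textbf{Initialize:} $x_0\gets0$, $n_0\gets N$, $i\gets0$
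        \WHILE{$n_i\ge4W^2$}
            \STATE run a forward test at $x_i$, with height $H_i$ and $t_i$ measurements
            \STATE $a_i\gets c(1-x_i)/n_i$, \quad $x_{i+1}\gets x_i+a_i(1-H_i)$, \quad $n_{i+1}\gets n_i-t_i$
            \IF{the test failed}
                \STATE $q\gets\lfloor n_{i+1}/W\rfloor$, \quad $\delta\gets(x_i-x_{\max(i-W,0)})/q$
                \STATE run backward tests at $x_i-\delta,\dots,x_i-q\delta$, stopping at the first failure
                \STATE set $\that$ to the last location tested, take any unused measurements there, and stop
            \ENDIF
            \STATE $i\gets i+1$
        \ENDWHILE
        \STATE set $\that\gets x_i$ and take the unused measurements there
    \end{algorithmic}
\end{algorithm}

\begin{thm}
    \label{thm:upper}
    For any $P\ne Q$, FHLS satisfies
    \begin{equation*}
        \bE\abs{\that-\theta}=O\!\left(\frac{\log^4N}{N^2}\right),\qquad
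        \bE[D_N]\le\frac12+\frac KN+O\!\left(\frac{\log^4N}{N^2}\right).
    \end{equation*}
\end{thm}

\begin{proof}
    Let $x_e$ be the last location visited by the forward sweep. The sensor turns at most once, so
    \begin{equation}
        \label{eq:distance}
        D_N=2x_e-\that\le\theta+2(x_e-\theta)_++\abs{\that-\theta}.
    \end{equation}
    Until the sensor first measures in $[\theta,1]$, the run has the same law under $\bP_\theta$ as under $\bP_\infty$. Let $T$ be the number of forward tests, and put $a_T=c(1-x_T)/n_T$. By Lemma~\ref{lem:scale} (see Appendix),
    \begin{equation}
        \label{eq:scale}
        \bE_\infty a_T^2=O(N^{-2}),\qquad
        \bE_\infty\sum_{i<T}\frac{a_i^2}{n_i}=O\!\left(\frac{\log N}{N^2}\right),\qquad
        \bE_\infty\sum_{i<T}a_i^2\le\frac{c^2}{\mu N}+O\!\left(\frac{\log N}{N^2}\right).
    \end{equation}

    First consider runs with $x_e<\theta$. Those that contain a failed forward test have probability at most $N\beta^W$. In the others, $\that=x_T$ and $1-x_T\le4W^2a_T/c$. Integrating over $\theta\in(x_T,1]$, the total contribution to $\bE\abs{\that-\theta}$ is at most $N\beta^W+16W^4c^{-2}\bE_\infty a_T^2=O(W^4/N^2)$.

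    Now condition on tests $0,\dots,i$, suppose that $x_i<\theta\le x_{i+1}$, and put $\varepsilon_i=W^2/n_i\le1/4$. Call the run \emph{regular} if fewer than $W$ further forward tests pass and no backward test in $[\theta,1]$ fails. Irregular runs have conditional probability at most $(N+1)\beta^W$, so they contribute $O(N^{-4})$ to both $\bE(x_e-\theta)_+$ and $\bE\abs{\that-\theta}$. In a regular run $e\le i+W$, and therefore
    \begin{equation}
        \label{eq:slow}
        n_j\ge n_i-W^2,\qquad a_j\le\frac{a_i}{1-\varepsilon_i}\le(1+2\varepsilon_i)a_i\qquad(i\le j\le e),
    \end{equation}
    where $a_j=c(1-x_j)/n_j$. Also $a_{j+1}\ge(1-c/n_j)a_j\ge(1-\frac1{4W})a_j$, so $a_j\le2a_i$ for $\max(i-W,0)\le j\le e$.

    By \eqref{eq:wrongSide} and \eqref{eq:slow}, the conditional expectation of $x_e-x_{i+1}$ over regular runs is at most
    \begin{equation*}
        (1+2\varepsilon_i)a_i\sum_{l\ge0}h_1^l(h_1-h_2)=(1+2\varepsilon_i)(\rho-1)a_i.
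    \end{equation*}
    We add $x_{i+1}-\theta$, integrate over $\theta\in(x_i,x_{i+1}]$, and sum over $i$ to obtain
    \begin{equation*}
        \bE(x_e-\theta)_+\le\bE_\infty\sum_{i<T}(1+2\varepsilon_i)a_i^2\left[\frac{(1-H_i)^2}{2}+(\rho-1)(1-H_i)\right]+O(N^{-4}).
    \end{equation*}
    Given the earlier tests, the bracket has mean at most $(1-2h_1+h_2)/2+h_1-h_2=(1-h_2)/2$. Since $(1-h_2)c^2/\mu=K$, \eqref{eq:scale} yields
    \begin{equation}
        \label{eq:meanOvershoot}
        \bE(x_e-\theta)_+\le\frac{K}{2N}+O\!\left(\frac{W^2\log N}{N^2}\right).
    \end{equation}

    It remains to bound the error of a regular run, under the same conditioning. The forward sweep can end with $n_e<4W^2$ only if $\varepsilon_i>1/5$. The error is then $x_e-\theta$, which contributes at most $3a_i\le15\varepsilon_ia_i$ in expectation. Otherwise the test at $x_e$ fails. Then $q\ge n_e/W-2\ge n_i/(2W)$, and the retraced interval has length at most $2Wa_i$, so $\delta\le4\varepsilon_ia_i$. The left endpoint of that interval is at most $x_i<\theta$. The backward sweep therefore reaches a point of $[\theta-\delta,\theta)$, after which each further step has conditional probability at most $\beta$. This case contributes at most $4\varepsilon_ia_i/(1-\beta)$. Integrating over $\theta$ as before gives
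    \begin{equation*}
        \bE\abs{\that-\theta}=O\Big(\bE_\infty\sum_{i<T}\varepsilon_ia_i^2\Big)+O(W^4/N^2)=O(W^4/N^2).
    \end{equation*}
    The distance bound now follows from \eqref{eq:distance} and \eqref{eq:meanOvershoot}.
\end{proof}

Although each test is allowed order $\log N$ measurements, a forward test to the left of $\theta$ uses at most $\mu$ on average. This is why no logarithm appears in the $1/N$ term.

\subsection{Optimality}
\label{sec:optimality}

A general policy may turn many times, stop short of $\theta$, or overshoot and never return. The next result accounts for all of these possibilities.

\begin{thm}
    \label{thm:lower}
    Let $P\ne Q$ and $\lambda\in(0,2)$. Put $\kappa=1$ if $\lambda\le1+1/\sqrt2$ or if the noise is bit-flip noise, and put $\kappa=(2+\sqrt3)/4>0.93$ otherwise. Then
    \begin{equation*}
        J_N^*\ge\frac\lambda2+\frac{\kappa\lambda K}{N}-O\!\left(\frac{\log N}{N^2}\right).
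    \end{equation*}
    In particular, when $\kappa=1$, the expansion \eqref{eq:main} holds and FHLS attains it.
\end{thm}

\begin{proof}
    By conditioning on its internal randomness, we may assume the policy is deterministic. Put $a=c/N$, $\eta=8aW$, and $b=1-\eta$. Let $M=\max_nX_n$ and $U=1-M$. For $0<x\le M$, let $k(x)$ be the number of measurements taken before the first one in $[x,1]$. For $0<\theta<x\le M$, define
    \begin{equation*}
        \ell(\theta,x)=\prod_{i\le k(x):\,X_i\ge\theta}\Lambda(Y_i).
    \end{equation*}
    Let $S$ be the set of $x\in(0,b)$ such that the sensor moves from $[x,1]$ back to $[0,x)$ at some time before it has reached $[b,1]$, and let $\abs S$ be its Lebesgue measure. Finally, put $\psi_\lambda(\ell)=\frac12(\ell+\min(\ell,2/\lambda))$.

    \emph{Step 1: Passing to the reference law.} We claim that
    \begin{equation}
        \label{eq:reference}
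        J-\frac\lambda2\ge\bE_\infty\left[2\lambda\iint_{\theta<x\le M}\psi_\lambda(\ell(\theta,x))\,d\theta\,dx+\Big(1-\frac\lambda2\Big)U^2+\lambda\eta\abs S\right].
    \end{equation}
    Let $C_x$ count the moves between $[0,x)$ and $[x,1]$, so that $D_N=\int_0^1C_x\,dx$. For fixed $\theta$, the set of $x>\theta$ with $\that>(\theta+x)/2$ has measure at most $2(\that-\theta)_+$. For fixed $x$, the set of $\theta<x$ with $\that\le(\theta+x)/2$ has measure at most $2(x-\that)_+$. Hence
    \begin{equation}
        \label{eq:split}
        J\ge\iint_{\theta<x}\Gamma(\theta,x)\,d\theta\,dx+\lambda\iint_{x<\theta}\bE_\theta C_x\,d\theta\,dx,
    \end{equation}
    where
    \begin{equation*}
        \Gamma(\theta,x)=\lambda\bE_\theta C_x+2\bP_\theta\Big(\that>\frac{\theta+x}2\Big)+2\bP_x\Big(\that\le\frac{\theta+x}2\Big).
    \end{equation*}

    Fix $\theta<x$. On $\{M<\theta\}$, both $\bP_\theta$ and $\bP_x$ agree with $\bP_\infty$, so this event contributes $2\bP_\infty(M<\theta)$ to $\Gamma$. Its integral over $\theta<x$ is $\bE_\infty U^2$.

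    On $\{x\le M\}$, condition on the first $k(x)$ measurements. Under $\bP_x$ they follow the reference law. Under $\bP_\theta$, their law dominates the measure with density $\ell=\ell(\theta,x)$ relative to the reference law. From then on, both hypotheses produce measurements with law $Q$ for as long as the sensor stays in $[x,1]$. Consider three events: the sensor leaves $[x,1]$; it stays and $\that>(\theta+x)/2$; it stays and $\that\le(\theta+x)/2$. Their conditional probabilities $\pi_1,\pi_2,\pi_3$ sum to one and are the same under both hypotheses. Since $C_x\ge1$ on all three and $C_x\ge2$ on the first, the contribution to $\Gamma$ is at least the $\bP_\infty$-integral over $\{x\le M\}$ of
    \begin{equation*}
        \lambda\ell(1+\pi_1)+2\ell\pi_2+2\pi_3\ge\lambda\ell+\min(\lambda\ell,2)=2\lambda\psi_\lambda(\ell).
    \end{equation*}

    For the second integral in \eqref{eq:split}, note that $C_x\ge\ind{x\le M}+\ind{x\in S}$. The event $\{x\le M\}$ is determined by measurements taken before reaching $x$, and $\{x\in S\}$ by measurements taken before reaching $b$. Thus, for $x<\theta$,
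    \begin{equation*}
        \bE_\theta C_x\ge\bP_\infty(x\le M)+\ind{\theta>b}\bP_\infty(x\in S).
    \end{equation*}
    The right side integrates to $\bE_\infty[(1-U^2)/2+\eta\abs S]$, which proves \eqref{eq:reference}.

    \emph{Step 2: Removing backward moves.} Let $\psi$ be any function satisfying
    \begin{equation}
        \label{eq:psiCond}
        0\le\psi(\ell)\le2\min(1,\sqrt\ell),\qquad\kappa\psi(\ell)\le\psi_\lambda(\ell)\qquad(\ell\ge0).
    \end{equation}
    For $0\le k<N$, the interval $I_k=\{x\in(0,b):x\le M,\ k(x)=k\}$ is determined by $\sF_k$. Put $u_k=\abs{I_k}/a$, $m_k=\min(u_k,\rho)$, and $s_k=\min(\abs{I_k\cap S}/a,\,m_k)$.

    If $\theta<x$ lie in the same $I_k$, then $\ell(\theta,x)=1$, and $\psi_\lambda(1)=1$. If $\theta\in I_j\setminus S$ and $x\in I_k$ with $j<k$, then measurements $j+1,\dots,k$ are all taken in $[\theta,x)$, so $\ell(\theta,x)=L_{j,k}$. Therefore
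    \begin{align}
        \frac1{\kappa a^2}\iint_{\theta<x\le M}\psi_\lambda(\ell(\theta,x))\,d\theta\,dx
        &\ge\sum_k\frac{u_k^2}2+\sum_{j<k}(m_j-s_j)m_k\psi(L_{j,k})\nonumber\\
        &\ge F_\psi(m)+\rho\sum_ku_k-\sum_{j<k}s_jm_k\psi(L_{j,k}),
        \label{eq:discrete}
    \end{align}
    where
    \begin{equation}
        \label{eq:F}
        F_\psi(m)=\sum_{0\le k<N}\Big(\frac{m_k^2}2-\rho m_k+m_k\sum_{j<k}m_j\psi(L_{j,k})\Big).
    \end{equation}
    The second inequality holds because $u^2/2-\rho u$ is minimized at $u=\rho$.

    We have $a\sum_ku_k=\min(M,b)\ge1-\eta-U$. In the last sum of \eqref{eq:discrete}, the terms with $k-j\le W$ total at most $4W\abs S/a$, and the remaining terms have expected total at most $8N^2\beta^W\le8$. Substituting into \eqref{eq:reference} gives
    \begin{align*}
        J-\frac\lambda2\ge{}&2\lambda\kappa\left[\rho a(1-\eta)+a^2\bE_\infty F_\psi(m)-8a^2\right]+\lambda(\eta-8\kappa aW)\bE_\infty\abs S\\
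        &+\bE_\infty\left[(1-\lambda/2)U^2-2\lambda\kappa\rho aU\right].
    \end{align*}
    The coefficient of $\bE_\infty\abs S$ is nonnegative. The last term is at least $-O(a^2)$ because $\lambda<2$. Hence
    \begin{equation}
        \label{eq:reduced}
        J-\frac\lambda2\ge2\lambda\kappa\left[\rho a+a^2\bE_\infty F_\psi(m)\right]-O(W/N^2).
    \end{equation}

    \emph{Step 3: Bounding the quadratic form.} For bit-flip noise, take $\psi=\psi^{\rm bit}$, where $\psi^{\rm bit}(\ell)=\min(\ell,1)$. This satisfies \eqref{eq:psiCond} with $\kappa=1$. For any other noise, take $\psi=\psi^{\rm gen}$, where
    \begin{equation*}
        \psi^{\rm gen}(\ell)=\begin{cases}\ell,&\ell\le1,\\2-1/\ell,&\ell\ge1.\end{cases}
    \end{equation*}
    The first condition in \eqref{eq:psiCond} is clear. The second holds for $\ell\le2/\lambda$ since $\psi^{\rm gen}(\ell)\le\ell$. For $\ell>2/\lambda$,
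    \begin{equation*}
        \psi_\lambda(\ell)-\kappa\psi^{\rm gen}(\ell)=\frac\ell2+\frac\kappa\ell+\frac1\lambda-2\kappa\ge\sqrt{2\kappa}+\frac1\lambda-2\kappa.
    \end{equation*}
    The right side is nonnegative when $\kappa=1$ and $\lambda\le1+1/\sqrt2$. When $\kappa=(2+\sqrt3)/4$, it equals $1/\lambda-1/2>0$.

    In both cases, Lemmas~\ref{lem:general} and~\ref{lem:bitflip} (see Appendix) give
    \begin{equation}
        \label{eq:key}
        \bE_\infty F_\psi(m)\ge-\frac{\rho N}{2c}-O(1),
    \end{equation}
    uniformly over policies. With $a=c/N$, the bracket in \eqref{eq:reduced} is then at least $K/N-K/(2N)-O(N^{-2})$, which completes the proof.
\end{proof}

Taking $\lambda=1$ gives a statement that involves no tuning parameter and holds for every noise model. Any sequence of policies with $\bE\abs{\that-\theta}=o(1/N)$ has $\bE[D_N]\ge1/2+(K-o(1))/N$, and FHLS attains this bound.

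\subsection{Closed-Form Constant}
\label{sec:closedForm}

The constant $K$ can be computed from the distributions of the likelihood ratios $L_n$ alone.

\begin{thm}
    \label{thm:closedForm}
    For any $P\ne Q$,
    \begin{equation*}
        K=\exp\left(\sum_{n=1}^\infty\frac1n\,\bE_\infty\big[1-(1-L_n)_+^2\big]\right).
    \end{equation*}
\end{thm}

\begin{proof}
    The Spitzer--Baxter identity \cite[Ch.~XVIII]{feller1971} for the random walk $\log L_n$ states that, for $0<z<1$ and $s\ge0$,
    \begin{equation*}
        A_s(z):=1-\bE_\infty[z^\tau H^s]=\exp\left(-\sum_{n\ge1}\frac{z^n}n\bE_\infty[L_n^s;L_n<1]\right).
    \end{equation*}
    If $\Lambda$ can vanish, the identity still holds with $0^0=1$: apply it to $\max(\Lambda,\epsilon)$ and let $\epsilon\downarrow0$, using dominated convergence on both sides. It follows that
    \begin{equation*}
        \frac{A_0(z)}{1-z}\cdot\frac{A_2(z)}{A_1(z)^2}=\exp\left(\sum_{n\ge1}\frac{z^n}n\bE_\infty\big[1-(1-L_n)_+^2\big]\right).
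    \end{equation*}
    As $z\uparrow1$, the left side tends to $\mu(1-h_2)/(1-h_1)^2=K$, and monotone convergence applies on the right.
\end{proof}

\section{Examples \& Comparisons}
\label{sec:examples}

\subsection{Noiseless Measurements}

Here $\tau=1$, $H=0$, and $K=1$, so \eqref{eq:main} can be checked against \cite{kearns2023}. The cost $V_n$ of $n$-step FHS satisfies $V_0=1$ and
\begin{equation*}
    V_{n+1}=\min_z\left\{\lambda z+(z^2+(1-z)^2)V_n\right\}=\frac\lambda2+\frac{V_n}2-\frac{\lambda^2}{8V_n}.
\end{equation*}
Writing $V_n=\lambda/2+\lambda/w_n$ gives $w_{n+1}=w_n+1-1/(1+w_n)$, so $w_N=N-\log N+O(1)$. Thus
\begin{equation*}
    V_N=\frac\lambda2+\frac\lambda N+\frac{\lambda\log N}{N^2}+O(N^{-2}),
\end{equation*}
in agreement with \eqref{eq:main}.

\subsection{Bit-Flip Noise}

For $0<p<1/2$, the log-likelihood ratio is a multiple of a simple random walk. Hence $H=p/(1-p)$ and $\mu=1/(1-2p)$, and for every $\lambda\in(0,2)$,
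\begin{equation*}
    J_N^*=\frac\lambda2+\frac{\lambda}{(1-2p)^2N}+O\!\left(\frac{\log^4N}{N^2}\right).
\end{equation*}
The forward sweep is particularly simple. With $n$ measurements left, the sensor measures in place until the ones outnumber the zeros, and then it advances a fraction $1/((1-2p)n)$ of the remaining interval.

\subsection{Gaussian Noise}

Let $P=\sN(1,\sigma^2)$ and $Q=\sN(0,\sigma^2)$. Under the reference law, $\log L_n\sim\sN(-n/(2\sigma^2),n/\sigma^2)$. With $\Phi$ the standard normal distribution function, Thm.~\ref{thm:closedForm} gives
\begin{equation*}
    \log K=\sum_{n=1}^\infty\frac1n\left[3\,\Phi\!\left(-\frac{\sqrt n}{2\sigma}\right)-e^{n/\sigma^2}\,\Phi\!\left(-\frac{3\sqrt n}{2\sigma}\right)\right].
\end{equation*}

\section{Conclusions \& Future Work}
\label{sec:conclusion}

We have extended the optimality theory of finite-horizon search to noisy measurements. Under any memoryless noise, the least expected travel needed to reach an error of $o(1/N)$ is $1/2+(K+o(1))/N$, and an explicit policy attains it. The same policy minimizes the penalized cost up to $O(N^{-2}\log^4N)$, for all $\lambda\in(0,2)$ under bit-flip noise and for $\lambda\le1+1/\sqrt2$ in general.

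The exact coefficient of $1/N$ for general noise and $\lambda\in(1+1/\sqrt2,2)$ remains open. Our results are also asymptotic. The constants in Alg.~\ref{alg:fhls} were chosen to simplify the analysis and require a large budget, and we have not evaluated the policy experimentally. Further directions include nonuniform priors and noise that grows near the change point.

\appendix[Proofs of Technical Results]

All expectations in this appendix are under the reference law, and we drop the subscript $\infty$.

\begin{lemma}
    \label{lem:scale}
    The run of Alg.~\ref{alg:fhls} under the reference law satisfies \eqref{eq:scale}.
\end{lemma}

\begin{proof}
    Condition on the tests before test $i$, suppose that $i<T$, and write $n=n_i$. Let
    \begin{equation*}
        \xi=\frac{a_{i+1}^2}{a_i^2}=\frac{(1-u)^2}{(1-w)^2},\qquad u=\frac{c(1-H_i)}n,\qquad w=\frac{t_i}n.
    \end{equation*}
    Since $u,w\in[0,1/4]$, we have $\xi\le1+2(w-u)+O(u^2+w^2)$ and $\xi\ge1-2c/n\ge1/2$. By \eqref{eq:tails} and $\beta^W\le1/n$,
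    \begin{equation*}
        \mu-O(1/n)\le\bE t_i\le\mu,\qquad\bE t_i^2=O(1),\qquad c\,\bE[1-H_i]\ge\mu-c/n.
    \end{equation*}
    Hence there are constants $C_1,C_2>0$ such that
    \begin{equation}
        \label{eq:drift}
        \bE\xi\le1+C_1/n^2,\qquad\bE[\xi(n-t_i)]\le n-\mu+C_2/n.
    \end{equation}

    Let $\varphi(n)=1-2C_1/n$. Since $n_i\ge3W^2$ for all $i\le T$, we have $\varphi(n_i)\in[1/2,1]$ for large $N$. As $t_i\ge1$,
    \begin{equation*}
        \bE[\xi\varphi(n-t_i)]\le(1+C_1/n^2)\varphi(n)-\tfrac12\big(\varphi(n)-\varphi(n-1)\big)\le\varphi(n).
    \end{equation*}
    So $a_i^2\varphi(n_i)$, stopped at $T$, is a supermartingale. It follows that $\bE a_\nu^2\le2c^2/N^2$ for every stopping index $\nu\le T$, which gives the first bound in \eqref{eq:scale}.

    Let $\nu_n$ be the first $i\le T$ with $n_i\le n$, or $T$ if there is none. The $n_i$ are strictly decreasing, so $\sum_{i<T}a_i^2/n_i\le\sum_{n=1}^Na_{\nu_n}^2/n$, which gives the second bound. Finally, multiplying the second inequality of \eqref{eq:drift} by $a_i^2$ and summing over $i<T$ yields
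    \begin{equation*}
        \mu\,\bE\sum_{i<T}a_i^2\le a_0^2N+C_2\,\bE\sum_{i<T}\frac{a_i^2}{n_i}.
    \end{equation*}
    Since $a_0=c/N$, this is the third bound.
\end{proof}

For the remaining lemmas, define the successive ladder epochs by $\tau_0=0$ and $\tau_{i+1}=\min\{k>\tau_i:L_{\tau_i,k}<1\}$. The pairs $(\tau_i-\tau_{i-1},H^{(i)})$, where $H^{(i)}=L_{\tau_{i-1},\tau_i}$, are i.i.d.\ copies of $(\tau,H)$. We call the indices $\tau_i\le k<\tau_{i+1}$ a \emph{cycle}.

Let $G=\min\{i:\tau_i\ge N\}$ be the number of cycles that start before $N$. Summing over the possible starting times of the last of these cycles gives $\bE[\tau_G-N]\le\sum_{l\ge1}\bE(\tau-l)_+\le\bE\tau^2$. Wald's identity $\mu\,\bE G=\bE\tau_G$ and \eqref{eq:constants} then give
\begin{equation}
    \label{eq:cycles}
    \frac{1-h_2}2\,\bE G\le\frac{\rho N}{2c}+O(1).
\end{equation}
Call $m=(m_k)_{k\ge0}$ \emph{admissible} if each $m_k\in[0,2]$ is $\sF_k$-measurable and $m_k=0$ for $k\ge N$.

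\begin{lemma}
    \label{lem:overshoot}
    Let $B\ge1$, and let $Z$ be the first value of $BL_k$ that is below one. Then
    \begin{equation*}
        \bE[2B-1-Z^2]\ge\rho\,\bE[B-Z].
    \end{equation*}
\end{lemma}

\begin{proof}
    Put $Z_j=BH^{(1)}\cdots H^{(j)}$. The first passage below one occurs at a ladder epoch, so $Z=Z_\nu$ with $\nu=\min\{j:Z_j<1\}$. Since $Z_{j-1}\ge1$ for $j\le\nu$,
    \begin{equation*}
        (1-Z)^2\le(1-H^{(\nu)})^2\le\sum_{j=1}^\nu Z_{j-1}(1-H^{(j)})^2,\qquad
        B-Z=\sum_{j=1}^\nu Z_{j-1}(1-H^{(j)}).
    \end{equation*}
    The variable $H^{(j)}$ is independent of $Z_{j-1}\ind{j\le\nu}$, and $\bE(1-H)^2=(2-\rho)\bE(1-H)$. Hence $\bE(1-Z)^2\le(2-\rho)\bE[B-Z]$. The claim follows because $2B-1-Z^2=2(B-Z)-(1-Z)^2$.
\end{proof}

\begin{lemma}
    \label{lem:general}
    For any $P\ne Q$, the bound \eqref{eq:key} holds with $\psi=\psi^{\rm gen}$, uniformly over admissible $m$.
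\end{lemma}

\begin{proof}
    For $\tau_i\le k<\tau_{i+1}$, let $B_k=L_{\tau_i,k}\ge1$. This is the CUSUM statistic, and $L_{j,k}\le B_k$ for all $j\le k$. Indeed, $L_{j,k}=B_k/B_j$ if $j\ge\tau_i$, while $L_{j,\tau_i}\le1$ if $j<\tau_i$. Define the weighted Shiryaev--Roberts statistic and its normalizations
    \begin{equation*}
        R_k=\sum_{j<k}m_jL_{j,k},\qquad r_k=\frac{R_k}{B_k},\qquad r_k^+=\frac{R_k+m_k}{B_k}.
    \end{equation*}
    Then $0\le r_k\le r_k^+\le2N$. Since $R_{k+1}=\Lambda(Y_{k+1})(R_k+m_k)$, we have $r_{k+1}=r_k^+$ within a cycle, and $r_{\tau_i}=H^{(i)}r^+_{\tau_i-1}$ for $i\ge1$.

    Let $\phi_k$ be the $k$th summand of \eqref{eq:F}, with $\phi_k=0$ for $k\ge N$. The function $\psi$ is concave with $\psi(0)=0$ and $\psi(1)=1$, so $\psi(\ell)\ge\ell\,\psi(B_k)/B_k$ for $\ell\le B_k$, and $\psi(B_k)/B_k\le1$. Using $B_k\psi(B_k)=2B_k-1$,
    \begin{equation}
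        \label{eq:oneStep}
        \phi_k\ge\frac{\psi(B_k)}{B_k}\Big(\frac{m_k^2}2+m_kR_k\Big)-\rho m_k=\int_{r_k}^{r_k^+}\big[(2B_k-1)s-\rho B_k\big]\,ds.
    \end{equation}
    Let $v(r)=\rho r-r^2/2$. We claim that every cycle satisfies
    \begin{equation}
        \label{eq:oneCycle}
        \bE\Big[\sum_{\tau_i\le k<\tau_{i+1}}\phi_k+v(r_{\tau_{i+1}})-v(r_{\tau_i})\,\Big|\,\sF_{\tau_i}\Big]\ge-\frac{1-h_2}2.
    \end{equation}

    Condition on $\sF_{\tau_i}$ and shift time so that the cycle is $0\le k<\tau$, with height $H$ and $B_k=L_k$. The value $u=r_0^+$ is then known. For $k=0$, \eqref{eq:oneStep} reads $\phi_0\ge v(r_0)-v(u)$. Moreover,
    \begin{equation*}
        v(r_\tau)=v(Hr^+_{\tau-1})=v(Hu)+\sum_{1\le k<\tau}\int_{r_k}^{r_k^+}(\rho H-H^2s)\,ds.
    \end{equation*}
    The quantity inside the expectation in \eqref{eq:oneCycle} is therefore at least
    \begin{equation}
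        \label{eq:twoParts}
        v(Hu)-v(u)+\sum_{1\le k<\tau}\int_{r_k}^{r_k^+}\big[(2B_k-1-H^2)s-\rho(B_k-H)\big]\,ds.
    \end{equation}
    Since $\rho(1-h_1)=1-h_2$,
    \begin{equation}
        \label{eq:firstPart}
        \bE[v(Hu)-v(u)]=\frac{1-h_2}2\big[(1-u)^2-1\big].
    \end{equation}

    The event $\{k<\tau\}$ and the limits of the $k$th integral in \eqref{eq:twoParts} are $\sF_k$-measurable. Given $\sF_k$, on this event, $H$ is distributed as $Z$ in Lemma~\ref{lem:overshoot} with $B=B_k$. The conditional mean of the integrand is thus at least
    \begin{equation*}
        \rho(s-1)\bE[B_k-H\mid\sF_k]\ge-\rho(1-s)_+\bE[B_k-H\mid\sF_k].
    \end{equation*}
    For $s>u$, let $\nu(s)$ be the first $k\in[1,\tau)$ with $r_k^+\ge s$, or $\tau$ if there is none. This is a stopping time and $(L_k)$ is a nonnegative supermartingale, so $\bE L_{\nu(s)}\le1$. Since $L_\tau-H=0$, the sum in \eqref{eq:twoParts} has expectation at least
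    \begin{equation*}
        -\rho\int_u^\infty(1-s)_+\,\bE[L_{\nu(s)}-H]\,ds\ge-\rho(1-h_1)\frac{(1-u)_+^2}2=-\frac{1-h_2}2(1-u)_+^2.
    \end{equation*}
    Adding \eqref{eq:firstPart} proves \eqref{eq:oneCycle}.

    Now sum \eqref{eq:oneCycle} over $i<G$, noting that $\{i<G\}\in\sF_{\tau_i}$ and $G\le N$. The terms in $v$ telescope. Since $v(0)=0$ and $v\le\rho^2/2\le2$, we obtain $\bE F_\psi(m)\ge-\frac{1-h_2}2\bE G-2$, and \eqref{eq:cycles} completes the proof.
\end{proof}

\begin{lemma}
    \label{lem:bitflip}
    For bit-flip noise, the bound \eqref{eq:key} holds with $\psi=\psi^{\rm bit}$, uniformly over admissible $m$.
\end{lemma}

\begin{proof}
    If $p=0$, then $\rho=c=1$ and every summand of \eqref{eq:F} is at least $-1/2$. Assume $p>0$ and put $\omega=p/(1-p)$, so that $\Lambda\in\{\omega,1/\omega\}$, $H=\omega$, and $\rho=1+\omega$. For real adapted sequences, define the symmetric bilinear form
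    \begin{equation*}
        \langle m,m'\rangle=\bE\sum_{0\le j,k<N}m_jm'_k\,\psi(L_{j\wedge k,\,j\vee k}).
    \end{equation*}
    For $y\in\{0,1\}^N$, let $f_k(y)=\prod_{i\le k}f_P(y_i)\prod_{i>k}f_Q(y_i)$. If $j\le k$, then $f_j/f_k=L_{j,k}$, and $f_k$ agrees with the reference law on $\sF_k$. Hence
    \begin{equation*}
        \langle m,m\rangle=\sum_y\sum_{j,k}m_jm_k\min(f_j,f_k)=\sum_y\int_0^\infty\Big(\sum_km_k\ind{f_k>t}\Big)^2dt\ge0.
    \end{equation*}
    Let $m_k^*=1-\omega$ for $k\in\{\tau_0,\dots,\tau_{G-1}\}$, and let $m_k^*=0$ otherwise. Positivity applied to $m-m^*$ gives
    \begin{equation}
        \label{eq:convex}
        \bE F_\psi(m)=\frac12\langle m,m\rangle-\rho\,\bE\sum_{k<N}m_k\ge\bE\sum_{k<N}m_k(g_k-\rho)-\frac12\,\bE\sum_{k<N}m_k^*g_k,
    \end{equation}
    where $g_k=\bE\big[\sum_{j<N}m_j^*\psi(L_{j\wedge k,\,j\vee k})\mid\sF_k\big]$.

    Suppose $\tau_i\le k<\tau_{i+1}$, and write $L_{\tau_i,k}=\omega^{-d}$ with $d\ge0$ an integer. Then $L_{\tau_{i-l},k}=\omega^{l-d}$ for $0\le l\le i$, and $L_{k,\tau_{i+l}}=\omega^{d+l}$ for $l\ge1$. Therefore
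    \begin{equation*}
        g_k=(1-\omega)\Big[\sum_{l\ge0}\min(\omega^{l-d},1)+\sum_{l\ge1}\omega^{d+l}\Big]-\Delta_k=1+d(1-\omega)+\omega^{d+1}-\Delta_k.
    \end{equation*}
    Here $\Delta_k\ge0$ is the conditional mean of the terms that do not belong to $g_k$, namely those with $l>i$ in the first sum and those with $\tau_{i+l}\ge N$ in the second. Using $\min(\ell,1)\le\sqrt\ell$ and $\omega^{i-d}=L_k$,
    \begin{equation*}
        \bE\Delta_k\le(1-\omega)\sum_{l\ge1}\omega^{l/2}\,\bE\sqrt{L_k}+\sum_{j\ge N}\bE\sqrt{L_{k,j}}\le2\beta^k+\frac{\beta^{N-k}}{1-\beta},
    \end{equation*}
    so $\sum_{k<N}\bE\Delta_k=O(1)$.

    Since $\omega(1-\omega^d)\le d(1-\omega)$, we have $g_k\ge\rho-\Delta_k$ for all $k<N$. Whenever $m_k^*>0$ we have $d=0$, and so $g_k\le\rho$. Substituting into \eqref{eq:convex} gives
    \begin{equation*}
        \bE F_\psi(m)\ge-O(1)-\frac{\rho(1-\omega)}2\,\bE G=-O(1)-\frac{1-h_2}2\,\bE G,
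    \end{equation*}
    and \eqref{eq:cycles} completes the proof.
\end{proof}

\end{document}
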